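# A Short Proof of Nearly Optimal Consistency for Online Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Chan, Jiang, Wu and Zhao (2025) proved that every $\alpha$-approximate offline algorithm for $(k,z)$-CLUSTERING yields a $(1+\epsilon)\alpha^2$-competitive online algorithm that changes only $O(k\operatorname{poly}\log n)$ centers in total. We give a short, self-contained proof of their theorem, which also improves the ratio to $(1+\epsilon)\alpha$. Earlier proofs of near-linear consistency maintain "robust centers", which are locally optimal at every distance scale. We replace them with one rule: keep an old center unless the offline algorithm offers a noticeably better one for its cluster. The changes are then counted by repeatedly halving the time axis.

## 1 Introduction

In $(k,z)$-CLUSTERING we are given points $P\subset\mathbb R^d$ and seek a set $C$ of at most $k$ centers that minimizes $\sum_{p\in P}\operatorname{dist}(p,C)^z$. The cases $z=1$ and $z=2$ are $k$-MEDIAN and $k$-MEANS. In the online version the points arrive one at a time, and a good center set is required after every arrival.

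If centers can never be moved, no bounded competitive ratio is possible (Liberty et al., 2016). Lattanzi & Vassilvitskii (2017) therefore allowed changes, and called their total number the *consistency* of the algorithm. For a constant ratio, they showed that $\Omega(k\log n)$ changes are necessary and $k^2\operatorname{poly}\log n$ are sufficient. Fichtenberger et al. (2021) reduced the upper bound to $k\operatorname{poly}\log n$ for $k$-MEDIAN. Chan et al. (2025) obtained this consistency for every $z$ with ratio $(1+\epsilon)\alpha^2$, given any $\alpha$-approximate offline algorithm.

The last two results rest on *robust centers*. Each center carries a sequence of witnesses, one per distance scale, and a repair procedure rebuilds the sequences that become invalid. One must prove that the repairs terminate, that they preserve the cost, that they are rare, and that a robust center competes with every nearby center. This takes up most of both proofs. We show that it can be avoided entirely.

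### 1.1 Our Results

We prove the main theorem of Chan et al. (2025) in a slightly stronger form. Here $\tilde O_\epsilon$ hides factors polynomial in $d$, $\epsilon^{-1}$ and $\log(n\Delta)$, where the data lie in $[\Delta]^d$.

**Theorem 1.1** (Informal; see Theorem 3.1). *An $\alpha$-approximate offline algorithm for $(k,z)$-CLUSTERING with running time $T$ yields an online algorithm that is $(1+\epsilon)\alpha$-competitive, is $\tilde O_\epsilon(k)$-consistent, and runs in time $O(kn\log n)+\tilde O_\epsilon\big(k^3+k\cdot T(\tilde O_\epsilon(k))\big)$.*

Besides the better ratio, the consistency no longer depends on $\alpha$, and the running time no longer contains a factor $2^{\operatorname{poly}(1/\epsilon)}$.

### 1.2 Technical Overview

As in Chan et al. (2025), an online coreset first shortens the input to $m=\tilde O_\epsilon(k)$ weighted points. The main task is to handle these points with $\tilde O_\epsilon(m)$ changes.

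**Deleting and reusing centers.** We work in phases. A phase computes an offline solution from scratch, deletes centers as long as this is cheap, and spends the freed slots on the next arrivals. Each remaining center inherits the location that represented its nearest predecessor. It is *reset* to its own position only if this improves its cluster by a factor $1+\epsilon$ and a small additive term. The competitive ratio is then immediate, and it remains to count resets.

**Tracks.** Suppose that, during an interval of phases, some ball receives no new data and contains exactly one center of each offline solution, always very near its middle. We call these centers a *track*. Points far from the middle cannot tell the centers of a track apart. Hence every reset on the track improves the cost of one fixed point set by a factor $1+\epsilon$, and this can happen only $O(\epsilon^{-1}\log k)$ times.

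**Counting tracks.** An interval with $\ell$ arrivals has $k-O_\epsilon(\ell)$ tracks, since otherwise more centers would have been deleted. So when we halve the interval, only $O_\epsilon(\ell)$ new tracks appear. Halving recursively covers all centers of all phases by $\tilde O_\epsilon(m)$ tracks, which finishes the proof. Balls and tracks occur only in the analysis.

### 1.3 Related Work

Several ingredients are borrowed. Deleting centers to make room for arrivals is due to Fichtenberger et al. (2021). So is the principle that two good solutions nearly coincide when few centers can be deleted. Claims 4.8 and 4.9 are a short form of its $(1+\epsilon)$ version in Chan et al. (2025, Lemmas C.12 and C.13), whose coloring and averaging come from analyses of local search (Cohen-Addad et al., 2016; Friggstad et al., 2019). Accepting only changes that gain an $\epsilon/k$ fraction of the cost is also familiar from local search. Guo et al. (2021) used it in a simple algorithm with consistency $\tilde O(k^2)$. To our knowledge, the reuse rule and its analysis by tracks are new.

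Online coresets are known (Woodruff et al., 2023; Woodruff & Yasuda, 2023; Cohen-Addad et al., 2023), and Chan et al. quote one as a black box. We include a proof from standard tools in Appendix A so that the running time can also be checked.

When points may also be deleted, Bhattacharya et al. (2024) avoid robust centers by keeping a hierarchy of solutions. Their ratio grows with its depth, giving ratio $O(1/\epsilon)$ for $k$-MEDIAN with $\tilde O(k^\epsilon)$ changes per update. The later algorithms with polylogarithmic recourse (Bhattacharya et al., 2025a;b; Fan, 2026) use robust centers and give constant-factor approximations.

## 2 Preliminaries

The input is a sequence $p_1,\dots,p_n\in[\Delta]^d$ that is fixed in advance, and $P_t$ denotes its first $t$ points. The parameters $n\ge2$ and $\Delta$ are known. Centers come from a candidate set $\mathcal C\subseteq\mathbb R^d$. As in Chan et al. (2025), input points may serve as centers, and $O(\cdot)$ hides factors that depend only on $z$. We write $\operatorname{ball}(u,\rho)$ for the *open* ball of radius $\rho$ around $u$.

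**Definition 2.1** ($(k,z)$-CLUSTERING). A weighted point set $X$ is a finite multiset of points with weights $w(p)>0$. Let
$$\operatorname{cost}(X,C):=\sum_{p\in X}w(p)\operatorname{dist}(p,C)^z,\qquad \operatorname{OPT}(X):=\min_{C\subseteq\mathcal C,\ |C|\le k}\operatorname{cost}(X,C).$$
The *cluster* $X[C,c]$ consists of the points whose nearest center in $C$ is $c$, with ties broken arbitrarily. It is empty if $c\notin C$.

Neither $\operatorname{cost}$ nor $\operatorname{OPT}$ decreases when points are added to $X$.

**Definition 2.2** (Competitive ratio and consistency). An online algorithm outputs a set $C_t\subseteq\mathcal C$ of at most $k$ centers after the $t$-th arrival. It is *$r$-competitive* if $\operatorname{cost}(P_t,C_t)\le r\operatorname{OPT}(P_t)$ for all $t$. Its *consistency* is $\sum_t|C_t\setminus C_{t-1}|$, where $C_0=\emptyset$.

**Definition 2.3** (Coreset). A weighted set $S$ is an *$\epsilon$-coreset* of $P$ if $|\operatorname{cost}(S,C)-\operatorname{cost}(P,C)|\le\epsilon\operatorname{cost}(P,C)$ for all nonempty $C\subseteq\mathcal C$ with $|C|\le k$.

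**Conventions.** The data have diameter at most $D:=\sqrt d\,\Delta$. In any solution, a center farther than $2D$ from $p_1$ can be replaced by $p_1$ at no loss. We therefore assume that all candidates lie within distance $2D$ of $p_1$.

The offline algorithm accepts weighted inputs, and its running time $T(m)\ge m$ is nondecreasing. A distance evaluation counts as one step. The bound $O(kn\log(n\Delta))$ in Chan et al. (2025) needs this convention too, since the input has $nd$ coordinates.

## 3 Framework and Proof of Main Theorem

**Theorem 3.1.** *Let $k,z\ge1$ and $0<\epsilon<1$. Given an $\alpha$-approximate, possibly randomized, offline algorithm for $(k,z)$-CLUSTERING with running time $T$, there is an online algorithm with the following guarantee. On any $n$ points of $[\Delta]^d$, with probability $1-1/\operatorname{poly}(n)$ and as long as every offline call succeeds,*

1. *it is $(1+\epsilon)\alpha$-competitive;*
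2. *its consistency is $O(dk\,\epsilon^{-3z-4}\log^8(n\Delta))$;*
3. *it runs in time $O(kn\log n+mT(m)+km^2)$, where $m=O(dk\,\epsilon^{-2z-2}\log^6(n\Delta))$.*

Since $\alpha\ge1$ and $mT(m)+km^2=O(km\,T(m))$, this implies all three bounds in Theorem 3.1 of Chan et al. (2025).

The proof composes two lemmas. The first is standard and is proved in Appendix A.

**Lemma 3.2** (Online coreset). *For $0<\epsilon<1$, there is an online algorithm, running in time $O(kn\log n)$, that irrevocably discards each arriving point or keeps it with a weight of at least $1$. With probability $1-1/\operatorname{poly}(n)$,*

1. *it keeps $O(dk\,\epsilon^{-2z-2}\log^6(n\Delta))$ points, of total weight at most $2n$;*
2. *for every $t$, the set $S_t$ kept by time $t$ is an $\epsilon$-coreset of $P_t$.*

The second is our contribution and is proved in Section 4.

**Lemma 3.3** (Algorithm for bounded input). *Let $\epsilon$ and the offline algorithm be as in Theorem 3.1. Consider sequences of at most $m$ points of $[\Delta]^d$, where $m\ge2$, with weights at least $1$ and total weight at most $W$. There is an online algorithm for them that is $(1+7\epsilon)\alpha$-competitive if every offline call succeeds, runs in time $O(mT(m)+km^2)$, and has consistency*
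$$O\big(\epsilon^{-z-2}\,m\log^2m+\epsilon^{-1}k\log m\cdot\log(dW\Delta)\big).$$

*Proof of Theorem 3.1.* Use both lemmas with $\epsilon':=\epsilon/20$. Pass every kept point to the algorithm of Lemma 3.3, and let $C_t$ be its current output. Then
$$\operatorname{cost}(P_t,C_t)\le\frac{1+7\epsilon'}{1-\epsilon'}\,\alpha\operatorname{OPT}(S_t)\le\frac{(1+7\epsilon')(1+\epsilon')}{1-\epsilon'}\,\alpha\operatorname{OPT}(P_t)\le(1+\epsilon)\alpha\operatorname{OPT}(P_t).$$
For the other two bounds, take $m\le n$ to be the size bound of Lemma 3.2, and take $W=2n$. ∎

## 4 Algorithm for Bounded Input: Proof of Lemma 3.3

If $k=1$, it suffices to rerun the offline algorithm after each arrival, so assume $k\ge2$. While the input occupies at most $k$ distinct locations, we output those locations. This has cost zero and makes at most $k$ changes. From now on there are more than $k$ locations, and in particular $k<m$.

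### 4.1 Consistent Clustering Algorithm

The algorithm runs in phases $j=1,2,\dots$, each of which begins with an arrival. Let $X_j$ be the input up to and including that arrival.

1. **Solving.** Run the offline algorithm on $X_j$. Pad its solution with input points to obtain a set $V_j$ of exactly $k$ centers. Let $B_j$ be the smallest number of the form $2^a$, $a\in\mathbb Z$, that is at least $\max_{i\le j}\operatorname{cost}(X_i,V_i)$.

2. **Deleting centers.** Properly two-color a minimum spanning tree of $V_j$. For $v\in V_j$, let $\hat v$ be its closest neighbor in the tree. Then $\hat v$ has the opposite color, and by the cut property it is a nearest point to $v$ in $V_j\setminus\{v\}$. Define
$$\operatorname{price}(v):=\operatorname{cost}(X_j[V_j,v],\hat v).$$
Let $R_j$ be a largest single-colored subset of $V_j$ with total price at most $\epsilon B_j$, and let $U_j:=V_j\setminus R_j$.

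3. **Reusing centers.** Give each $v\in V_j$ a representative $\operatorname{rep}_j(v)$ as follows. Let $v'$ be the center of $V_{j-1}$ nearest to $v$. Put $c:=\operatorname{rep}_{j-1}(v')$ and $Z:=X_j[U_j,v]$. If
$$\operatorname{cost}(Z,c)\le(1+\epsilon)\operatorname{cost}(Z,v)+\epsilon B_j/k,\tag{1}$$
set $\operatorname{rep}_j(v):=c$. Otherwise, and always when $j=1$, set $\operatorname{rep}_j(v):=v$ and call the pair $(j,v)$ a *reset*. Output $\{\operatorname{rep}_j(v):v\in U_j\}$.

4. **Handling insertions.** Add each of the next $|R_j|$ arriving points to the output. The arrival after these begins phase $j+1$.

The output never has more than $k$ centers. A deleted center has $Z=\emptyset$, so it always passes test (1).

Put $\ell_j:=|R_j|+1\le k$. Then $|X_{j+1}\setminus X_j|=\ell_j$, and hence $\sum_j\ell_j\le m+k\le2m$. Lemma 3.3 follows from Lemmas 4.1, 4.2 and 4.3 below.

### 4.2 Time Complexity

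**Lemma 4.1.** *The algorithm runs in time $O(mT(m)+km^2)$.*

*Proof.* There are at most $m$ phases, each with one offline call. The padding, clusters, prices and tests take time $O(km)$ per phase. The spanning tree and the centers $v'$ take time $O(k^2)$. The set $R_j$ is found by sorting each color class by price. ∎

### 4.3 Cost Analysis

**Lemma 4.2.** *The algorithm is $(1+7\epsilon)\alpha$-competitive.*

*Proof.* If $v\in R_j$ then $\hat v\in U_j$, so $\operatorname{cost}(X_j,U_j)\le\operatorname{cost}(X_j,V_j)+\epsilon B_j$. Inequality (1) always holds with $\operatorname{rep}_j(v)$ in place of $c$. Summing it over $v\in U_j$ bounds the cost on $X_j$ of the output of step 3 by
$$(1+\epsilon)\operatorname{cost}(X_j,U_j)+\epsilon B_j\le(1+\epsilon)\operatorname{cost}(X_j,V_j)+3\epsilon B_j\le(1+7\epsilon)\alpha\operatorname{OPT}(X_j).$$
The last step uses $B_j\le2\alpha\operatorname{OPT}(X_j)$, which holds because $\operatorname{OPT}$ is monotone. The points of step 4 are served at cost zero, and they do not decrease $\operatorname{OPT}$. ∎

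### 4.4 Consistency Analysis

**Lemma 4.3.** *The consistency is $O\big(\epsilon^{-z-2}m\log^2m+\epsilon^{-1}k\log m\cdot\log(dW\Delta)\big)$.*

A *stage* is a maximal run of phases in which $B_j$ has the same value, which we denote by $B$. An *interval* $I$ is a run of consecutive phases within one stage, and $\ell(I):=\sum_{j\in I}\ell_j$. Put $\delta:=\epsilon/(12z)$.

**Definition 4.4** (Track). A *track* over an interval $I$ is a sequence $(v_j)_{j\in I}$ for which there are a point $u$ and a radius $\rho>0$ such that

1. $V_j\cap\operatorname{ball}(u,\rho)=\{v_j\}$ and $\operatorname{dist}(u,v_j)\le\delta\rho$ for every $j\in I$;
2. the weighted set $X_j\cap\operatorname{ball}(u,\rho)$ is the same for all $j\in I$.

The track *contains* the pairs $(j,v_j)$. Its restriction to a subinterval is again a track.

**Fact 4.5.** *On a track over $I$, for all $i,j\in I$, the center $v_i$ is the unique nearest center to $v_j$ in $V_i$. Hence distinct tracks over $I$ contain no common pair, and there are at most $k$ of them.*

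Indeed, $\operatorname{dist}(v_i,v_j)\le2\delta\rho$, while all other centers of $V_i$ are at distance at least $(1-\delta)\rho$ from $v_j$.

We need two properties of tracks, which are proved in Sections 4.4.1 and 4.4.2.

**Lemma 4.6.** *A track contains at most $N:=1+\log_{1+\epsilon}(k+1)$ resets.*

**Lemma 4.7.** *Every interval $I$ has at least $k-K\ell(I)$ tracks, where $K=O(\epsilon^{-z-1})$.*

*Proof of Lemma 4.3.* A center that enters the output in step 3 of phase $j$ either comes from a reset or equals $\operatorname{rep}_{j-1}(v')$ for some $v'\in R_{j-1}$. Step 4 adds at most $|R_j|$ centers. So the consistency is at most the number of resets plus $O(m)$.

Fix a stage $J$. Halve it recursively into a binary tree of intervals, whose leaves are single phases and whose depth is at most $\lceil\log_2m\rceil$. Call a track over a node *maximal* if it is not the restriction of a track over the parent node.

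Every pair $(j,v)$ with $j\in J$ and $v\in V_j$ is a track over the leaf $\{j\}$: take $u=v$ and $\rho$ small. Extending it up the tree as far as possible shows that it lies on a maximal track.

The root has at most $k$ tracks. A node with parent $I$ also has at most $k$ tracks. By Lemma 4.7 and Fact 4.5, at least $k-K\ell(I)$ of these are restrictions of tracks over $I$, so at most $K\ell(I)$ are maximal. Each level below the root thus has at most $2K\ell(J)$ maximal tracks. By Lemma 4.6, the number of resets in $J$ is at most
$$N\big(k+2K\ell(J)\lceil\log_2m\rceil\big).\tag{2}$$

In every phase, two distinct locations of $X_j$ share a center, and they are at distance at least $1$. Hence $2^{-z}\le\operatorname{cost}(X_j,V_j)\le W(3D)^z$, and there are $O(\log(dW\Delta))$ stages. The lemma follows by summing (2) over the stages, using $\sum_J\ell(J)\le2m$ and $N=O(\epsilon^{-1}\log m)$. ∎

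#### 4.4.1 A Track Has Few Resets: Proof of Lemma 4.6

*Proof.* Let $Y:=X_j\cap\operatorname{ball}(u,\rho/3)$, which does not depend on $j\in I$. A point of $Y$ is within distance $\rho/3+\delta\rho$ of $v_j$, and farther than $2\rho/3$ from the rest of $V_j$. So its unique nearest center in $V_j$ is $v_j$. In particular, $\operatorname{cost}(Y,v_j)\le B$.

Let $i<j$ be the phases of two consecutive resets on the track. By Fact 4.5, representatives are inherited along the track. So in phase $j$, test (1) fails with $c=v_i$ and $v=v_j$. This forces $v_j\in U_j$, and hence $Y\subseteq Z$.

Every $p\in Z\setminus Y$ has $\operatorname{dist}(p,u)\ge\rho/3$, and therefore
$$\frac{\operatorname{dist}(p,v_i)^z}{\operatorname{dist}(p,v_j)^z}\le\Big(\frac{1+3\delta}{1-3\delta}\Big)^z\le(1+8\delta)^z\le e^{2\epsilon/3}\le1+\epsilon.$$
Subtracting these points from the failed test leaves $\operatorname{cost}(Y,v_i)>(1+\epsilon)\operatorname{cost}(Y,v_j)+\epsilon B/k$. Equivalently,
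$$\operatorname{cost}(Y,v_i)+B/k>(1+\epsilon)\big(\operatorname{cost}(Y,v_j)+B/k\big).$$
Thus $\operatorname{cost}(Y,v_j)+B/k$ falls by a factor $1+\epsilon$ from one reset to the next. It always lies between $B/k$ and $(k+1)B/k$, so there are at most $N$ resets. ∎

#### 4.4.2 There Are Many Tracks: Proof of Lemma 4.7

For a center $v$ of a set $V$, let $r_V(v):=\frac12\operatorname{dist}(v,V\setminus\{v\})$, and call $\operatorname{ball}(v,r_V(v))$ its *private ball*. The private balls of $V$ are disjoint. Say that $v$ is *$\theta$-far* from a set $V^*$ if $\operatorname{dist}(v,V^*)>\theta\,r_V(v)$.

Fix $\theta:=\delta/3$. Let $s$ be the last phase of $I$, and let $V^*:=V_s$. For every $j\in I$ we have $X_j\subseteq X_s$, so $\operatorname{cost}(X_j,V^*)\le B$. Let $x_j$ be the number of centers of $V_j$ that are $\theta$-far from $V^*$.

**Claim 4.8.** *$x_j\le4(5/\theta)^z\ell_j/\epsilon$.*

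*Proof.* Let $v\in V_j$ be $\theta$-far from $V^*$, and let $p\in X_j[V_j,v]$. Then
$$\operatorname{dist}(v,\hat v)=2r_{V_j}(v)<\tfrac2\theta\operatorname{dist}(v,V^*)\le\tfrac2\theta\big(\operatorname{dist}(p,v)+\operatorname{dist}(p,V^*)\big).$$
It follows that $\operatorname{dist}(p,\hat v)\le\frac5\theta\max\{\operatorname{dist}(p,v),\operatorname{dist}(p,V^*)\}$. So the far centers have total price at most
$$(5/\theta)^z\big(\operatorname{cost}(X_j,V_j)+\operatorname{cost}(X_j,V^*)\big)\le2(5/\theta)^zB.$$

By the choice of $R_j$, any $\ell_j$ centers of one color have total price greater than $\epsilon B$. The far centers contain at least $x_j/\ell_j-2$ disjoint groups of this kind. Hence $x_j/\ell_j-2\le2(5/\theta)^z/\epsilon$, which gives the claim. ∎

**Claim 4.9.** *For all but at most $4x_j$ centers $u\in V^*$, the private ball of $u$ contains exactly one center of $V_j$, and that center is within distance $\delta\,r_{V^*}(u)$ of $u$.*

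*Proof.* We use the following pigeonhole fact twice. Given $k$ points and $k$ disjoint balls, if at most $x$ balls are empty, then at most $x$ balls contain more than one point.

Apply it first to the points $V^*$ and the private balls of $V_j$. For all but at most $2x_j$ centers $v\in V_j$, the private ball of $v$ contains exactly one $u\in V^*$, and $\operatorname{dist}(u,v)\le\theta\,r_{V_j}(v)$. The rest of $V^*$ lies outside this ball, so $2r_{V^*}(u)\ge(1-\theta)\,r_{V_j}(v)$. Therefore
$$\operatorname{dist}(u,v)\le\frac{2\theta}{1-\theta}\,r_{V^*}(u)\le\delta\,r_{V^*}(u).$$
Different centers $v$ give different centers $u$, so at most $2x_j$ centers of $V^*$ are $\delta$-far from $V_j$.

Now apply the fact to the points $V_j$ and the private balls of $V^*$. At most $2x_j$ of these balls contain more than one point, so there are at most $4x_j$ exceptions in all. ∎

*Proof of Lemma 4.7.* Discard every $u\in V^*$ that is an exception in Claim 4.9 for some $j\in I$. By Claim 4.8, this removes at most $16(5/\theta)^z\ell(I)/\epsilon$ centers.

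Let $i$ be the first phase of $I$. Also discard every $u\in V^*$ whose private ball contains a point of $X_s\setminus X_i$. The balls are disjoint, so this removes at most $\ell(I)$ centers.

Each remaining $u$, with $\rho=r_{V^*}(u)$, defines a track over $I$ that ends at $v_s=u$. So the lemma holds with $K:=17(5/\theta)^z/\epsilon=O(\epsilon^{-z-1})$. ∎

# Appendix

## A Online Coreset: Proof of Lemma 3.2

We claim no novelty here. We assign points to facilities by the algorithm of Meyerson (2001) with doubling prices (Charikar et al., 2003; Braverman et al., 2011). We then sample relative to this assignment, in the manner of Feldman & Langberg (2011).

If $n\le dk/\epsilon$, keep every point with weight $1$. So assume $d,k,1/\epsilon\le n$. By rescaling, it suffices to obtain $10\epsilon$-coresets for $\epsilon\le1/10$. Put $\Lambda:=\log_2(n\Delta)$. Let $c_1$, and then $c_2$, be sufficiently large constants.

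### A.1 Assigning Points to Facilities

Let $\kappa:=\lceil c_1k\log_2n\rceil$. We process the input in blocks $i=0,1,\dots$. Block $i$ starts with an empty facility set $F$ and ends when $|F|=\kappa$. An arriving point $p_t$ joins $F$ with probability
$$b_t:=\min\{1,\operatorname{dist}(p_t,F)^z/2^i\},$$
where $b_t=1$ if $F$ is empty. Let $f_t$ be the facility in the updated $F$ nearest to $p_t$. Put $a_t:=\operatorname{dist}(p_t,f_t)^z$ and $A_t:=\sum_{s\le t}a_s$. All this takes time $O(\kappa)$ per point. Note that every nonzero $a_t$ is at least $1$.

**Claim A.1.** *With probability $1-1/\operatorname{poly}(n)$, there are $O(\Lambda)$ blocks and $A_t\le\beta\operatorname{OPT}(P_t)$ for all $t$, where $\beta:=16\kappa/k=O(\Lambda)$.*

*Proof.* We first establish two events.

*(a) If block $i$ has ended by time $t$, then $2^ik<\operatorname{OPT}(P_t)$.* Fix $i$ and $t$ with $\operatorname{OPT}(P_t)\le2^ik$, and let $C^*$ be optimal for $P_t$. For $p\in P_t$, put $y_p:=\max\{\operatorname{dist}(p,C^*)^z,\,2^ik/n\}$, so that $\sum_py_p\le2^{i+1}k$. Group the points by their nearest center in $C^*$ and by $\lfloor\log_2y_p\rfloor$. There are at most $k(\log_2n+2)\le\kappa/2$ groups.

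Once $F$ contains a member of the group of $p$, we have $\operatorname{dist}(p,F)^z\le3^zy_p$. Consider the additions in block $i$, up to time $t$, that are not the first of their group. Their number is dominated by a sum of independent Bernoulli variables with total mean at most $2\cdot3^zk\le\kappa/12$. By the Chernoff bound, it is below $\kappa/2$ except with probability $2^{-\kappa/2}$. In that case the block has not ended.

*(b) In every block, $\sum_tb_t\le4\kappa$.* Let $\xi_t$ indicate that $p_t$ joins $F$. Given the past, $\mathbb E[e^{-\xi_t}]\le e^{-b_t/2}$. So $\exp\big(\sum_t(b_t/2-\xi_t)\big)$, with the sum running over the block, is a supermartingale. Since $\sum_t\xi_t\le\kappa$, Markov's inequality bounds the failure probability by $e^{-\kappa}$.

By a union bound, (a) and (b) hold for all $i,t\le n$ with probability $1-1/\operatorname{poly}(n)$. Since $\operatorname{OPT}(P_n)\le nD^z$, event (a) leaves only $O(\Lambda)$ blocks. In block $0$ every $a_t$ is zero, and in block $i$ we have $a_t\le2^ib_t$. So if $t$ lies in block $i\ge1$, then (b) gives $A_t\le4\kappa\cdot2^{i+1}$. By (a) for block $i-1$, this is at most $\beta\operatorname{OPT}(P_t)$. ∎

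### A.2 Sampling

Put
$$M:=(3z/\epsilon)^z,\qquad\gamma:=\frac{\epsilon}{M\beta},\qquad\Gamma:=\frac{c_2\Lambda}{\gamma^2}=O(\epsilon^{-2z-2}\Lambda^3).$$
Let $n_t$ be the number of points assigned to $f_t$ up to and including time $t$. Using fresh randomness, keep $p_t$ with probability
$$q_t:=\min\Big\{1,\ \Gamma\Big(\frac1{n_t}+dk\,\frac{a_t}{A_t}\Big)\Big\},$$
where $0/0:=0$. Its weight is $w_t:=1/q_t$ if it is kept, and we put $w_t:=0$ otherwise. For the analysis, fix an assignment that satisfies Claim A.1. The $w_t$ are then independent, each with mean $1$.

**Size.** There are $O(\kappa\Lambda)$ facilities, so $\sum_t1/n_t=O(k\Lambda^3)$. Also $\sum_ta_t/A_t\le1+\ln\max\{1,A_n\}=O(\Lambda)$. By the Chernoff bound, with probability $1-1/\operatorname{poly}(n)$ we keep $O(\Gamma dk\Lambda^3)=O(dk\,\epsilon^{-2z-2}\Lambda^6)$ points.

**Accuracy.** All sums below run over $s\le t$. For a center set $C$, write
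$$\operatorname{dist}(p_s,C)^z=\operatorname{dist}(f_s,C)^z+g_s(C)+e_s(C),\tag{3}$$
where $g_s(C)$ is the difference $\operatorname{dist}(p_s,C)^z-\operatorname{dist}(f_s,C)^z$ truncated to $[-Ma_s,Ma_s]$.

The remainder satisfies $|e_s(C)|\le\epsilon\operatorname{dist}(p_s,C)^z$. Indeed, if $\operatorname{dist}(p_s,f_s)\le\frac\epsilon{2z}\operatorname{dist}(p_s,C)$, then the whole difference obeys this bound. Otherwise both distances to $C$ are at most $\frac{3z}\epsilon\operatorname{dist}(p_s,f_s)$, and nothing is truncated.

For the other two terms of (3) we use Bernstein's inequality. Suppose that $|x_s|\le h_s$, that $H:=\sum_sh_s>0$, and that $q_s\ge\min\{1,Gh_s/H\}$ for all $s$. Then each term $(w_s-1)x_s$ is at most $H/G$ in absolute value, and the total variance is at most $H^2/G$. Hence
$$\Pr\Big[\Big|\sum_s(w_s-1)x_s\Big|>\gamma H\Big]\le2e^{-\gamma^2G/3}.\tag{4}$$

*The first term.* For each $t$ and each facility $f$ opened by time $t$, apply (4) with $x_s=h_s=\mathbf 1[f_s=f]$ and $G=\Gamma$. With probability $1-1/\operatorname{poly}(n)$, the kept weight assigned to every facility is at all times within a factor $1\pm\gamma$ of the number of points assigned to it. So the total weight is at most $2n$. Moreover, for all $t$ and all $C\subseteq\mathcal C$ with $|C|\le k$,
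$$\Big|\sum_s(w_s-1)\operatorname{dist}(f_s,C)^z\Big|\le\gamma\sum_s\operatorname{dist}(f_s,C)^z\le\gamma\,2^{z-1}\big(\operatorname{cost}(P_t,C)+A_t\big)\le\epsilon\operatorname{cost}(P_t,C).$$

*The second term.* It vanishes if $A_t=0$, so assume $A_t\ge1$. For a fixed $C$, apply (4) with $x_s=g_s(C)$, $h_s=Ma_s$ and $G=\Gamma dk$. The failure probability is at most $2e^{-c_2dk\Lambda/3}$.

All candidates lie within distance $2D$ of $p_1$, and both $D$ and $1/\gamma$ are $(n\Delta)^{O(1)}$. So there is a grid of $(n\Delta)^{O(d)}$ points such that rounding the centers to it changes $\operatorname{dist}(p,C)^z$ by at most $\gamma/(6n)$ for every input point $p$. Since $\sum_s|w_s-1|\le3n$, rounding changes $\sum_s(w_s-1)g_s(C)$ by at most $\gamma\le\gamma MA_t$.

Take a union bound over $t$ and the $e^{O(dk\Lambda)}$ rounded center sets. With probability $1-1/\operatorname{poly}(n)$, for all $t$ and $C$,
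$$\Big|\sum_s(w_s-1)g_s(C)\Big|\le2\gamma MA_t\le2\epsilon\operatorname{cost}(P_t,C).$$

Adding the three terms of (3) gives
$$|\operatorname{cost}(S_t,C)-\operatorname{cost}(P_t,C)|\le3\epsilon\operatorname{cost}(P_t,C)+\epsilon\big(\operatorname{cost}(S_t,C)+\operatorname{cost}(P_t,C)\big).$$
For $\epsilon\le1/10$, this makes $S_t$ a $10\epsilon$-coreset of $P_t$. The total running time is $O(n\kappa)=O(kn\log n)$, which completes the proof of Lemma 3.2. ∎
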